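# Approximation Schemes for d-Dimensional Packing Problems with One Unrestricted Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In $d$-dimensional bin packing and strip packing, rectangular items must be placed, axis-parallel and unrotated, into as few unit cubes as possible or into a strip of unit base and least height. For every fixed $d$ and $\epsilon>0$ we give polynomial time algorithms with the following guarantees.

If each item has at most one side that is not the reciprocal of an integer, we use at most $(1+\epsilon)\mathrm{Opt}+d$ unit bins. The bins are not enlarged, and the exceptional side may lie along different axes for different items. The result extends to every class of instances in which, for each $\delta>0$, only boundedly many items are pairwise incomparable once sides of length at most $\delta$ are set to zero. For strip packing, an asymptotic approximation scheme needs this condition only on the bases.

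For arbitrary items, let the bins keep size exactly 1 in one dimension and be enlarged to $1+\epsilon$ in the others. We then use at most $(1+\epsilon)\mathrm{Opt}+1$ bins, and we also obtain an approximation scheme for the knapsack problem. Unless P=NP, the bin packing schemes cannot be extended to two exceptional sides or to two exact dimensions.

## 1 Introduction

An instance of a $d$-dimensional packing problem is a collection of rectangular items whose sides have length at most 1. Items are placed parallel to the axes, without rotation or overlap. *Bin packing* asks for the least number of unit cubes that hold all the items. *Strip packing* asks for the least height of a box with unit base that holds them. In the *knapsack* problem items have nonnegative profits, and we seek a most profitable subset that fits in one unit cube. The dimension $d$ is a constant throughout.

For the first two problems the usual measure is the asymptotic ratio, which disregards an additive constant. An asymptotic approximation scheme (APTAS) finds, for each fixed $\epsilon>0$, a solution of value $(1+\epsilon)\mathrm{Opt}+O(1)$ in polynomial time.

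Such schemes were found for 1D bin packing by Fernandez de la Vega and Lueker [10], and for 2D strip packing by Kenyon and Rémila [18]. Bansal, Correa, Kenyon and Sviridenko [2] proved that 2D bin packing has none unless P=NP, and hence neither does 3D strip packing. For these two problems, ratios arbitrarily close to $1+\ln(3/2)$ [3] and $3/2$ [15] are known.

The hardness disappears when one of the two bounded dimensions is relaxed. Call a length *harmonic* if it is the reciprocal of an integer. Bansal and Sviridenko [4], building on Caprara's work (see [6]), pack a 3D strip almost optimally when the widths are harmonic. Their ratio $T_\infty\approx1.69$ for general instances is the price of making the widths harmonic. Likewise, 2D bin packing [5] and 2D knapsack [16] have schemes if the bin may be enlarged slightly in one dimension. There is also a scheme for 2D bin packing of skewed items [19].

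Less is known in higher dimensions. There are schemes for cubes [2, 14], for fat objects in enlarged bins [7], for 3D strip packing with square bases [11], and for 3D strip packing with an enlarged base [17]. The obstacle, pointed out in [2] and again in [13], is the interaction of items that are thin in different directions.

In this paper we show that one unrestricted dimension can be handled for every $d$. The *$\delta$-profile* of an item is its vector of side lengths, with every entry at most $\delta$ replaced by 0. Given an integer-valued function $w$, call an instance *$w$-narrow* if, for every $\delta\in(0,1)$, at most $w(\delta)$ of its $\delta$-profiles are pairwise incomparable in the coordinatewise order. Here are three examples.

- Every item has at most one non-harmonic side. Once we fix the axis of that side and the other entries of the profile, the profiles form a chain. So we can take $w(\delta)=d\lceil1/\delta\rceil^{d-1}$.
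- The items form a bounded number of families, each totally ordered by containment. This includes cubes, and instances with a bounded number of distinct sizes.
- The items are three dimensional, with square bases and harmonic heights.

For fixed $d$, $w$ and $\epsilon$, we pack every $w$-narrow instance into $(1+\epsilon)\mathrm{Opt}+d$ unit bins (Theorem 9). If the bases are $w$-narrow and the heights are arbitrary, we find a strip packing of height $(1+\epsilon)\mathrm{Opt}+(d-1)h_{\max}$, where $h_{\max}$ is the largest height (Theorem 10). Neither result enlarges the bin or the strip.

For arbitrary items, suppose that the bin is *exact* in $r\ge1$ dimensions and enlarged to $1+\epsilon$ in the others, while Opt still refers to unit bins. For $r=1$ we obtain $(1+\epsilon)\mathrm{Opt}+1$ bins (Theorem 11), and profit $(1-\epsilon)\mathrm{Opt}$ for knapsack (Theorem 15). For general $r$ we obtain asymptotic ratio $T_\infty^{r-1}+\epsilon$ for bin and strip packing (Theorem 13), and ratio $2^{r-1}+\epsilon$ for knapsack (Theorem 16).

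With no enlargement at all, the last two results give $T_\infty^{d-2}+\epsilon$ for strip packing and $2^{d-1}+\epsilon$ for knapsack. The first is the bound of [4] when $d=3$, and for $d>3$ it improves on the bound $T_\infty^{d-1}$ of [6]. The second improves on $139/29+\epsilon$ for $d=3$ [13] and on $3^d+\epsilon$ in general [21].

The bin packing schemes cannot tolerate a second unrestricted dimension. Pad a 2D instance with sides of length 1. Each item now has at most two non-harmonic sides, and enlarging the added dimensions by a factor below 2 changes nothing. So the hardness result of [2] applies.

The main new step is Lemma 5. Kenyon and Rémila slice items along one axis and sort the slices so that equal ones become adjacent. When items are thin in different directions, sorting along an axis tears apart the items that are long along it, and there may be arbitrarily many of them. We therefore keep the order. We sample a constant number of cross sections and thicken the thin material that they meet. In an exact bin, this could overflow a row whose long items add up to almost 1. But such a row confines its thin material to the neighborhood of a few known points, and we discard the samples that fall there.

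Section 2 collects standard tools and Section 3 proves the sampling lemma. Section 4 treats narrow instances, Section 5 arbitrary items, and Section 6 the knapsack problem.

## 2 Notation and Preliminaries

An instance $I$ is a multiset of $n\ge1$ rational vectors in $(0,1]^d$. We write $\mathrm{vol}(I)$ for its volume, $\mathrm{Opt}(I)$ for the least number of unit bins, and $\mathrm{Opt}_\infty(I)$ for the least strip height. Axis $d$ is the height, and the *base* of an item consists of its other sides. Boxes are open sets, so a packing is a family of disjoint boxes. The *cross section* of a placed box with respect to an axis is its projection onto the other axes.

We write $x^+=\max(x,0)$ and assume that $1/\epsilon\ge2$ is an integer. It suffices to prove each guarantee with $O(\epsilon)$ in place of $\epsilon$, where the hidden constant depends only on $d$.

**Discretizing an axis:** This means rounding every side along that axis down to a power of $1/(1+\epsilon)$. Afterwards, the corresponding entry of a $\delta$-profile takes at most $u(\delta)=2+\lfloor\log_{1+\epsilon}(1/\delta)\rfloor$ values. A packing of the rounded items, stretched by $1+\epsilon$ along the axis, has room for the original items.

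**Harmonic transformation:** Let $h(x)=1/\lfloor1/x\rfloor$ be the least harmonic length that is at least $x$. The following is the bound of Lee and Lee, in the limit as their parameter tends to infinity.

**Lemma 1** ([20]) *If positive numbers $x_1,\dots,x_k$ have sum at most 1, then $\sum_j h(x_j)\le T_\infty=1.691\ldots$*

**Changing lengths along an axis:** The next lemma is the longest path argument that underlies the conservative scales of Fekete and Schepers [9].

**Lemma 2** *Fix an axis. Suppose that each of finitely many objects has a cross section, a nonempty interval (possibly a single point), and a positive length. Assume that objects with intersecting cross sections have disjoint intervals, and that every family of objects with pairwise disjoint intervals has total length at most $H$. Then boxes with these cross sections and lengths can be packed between 0 and $H$ along the axis, each starting at a sum of lengths of objects.*

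**Proof:** For an object $a$, consider the families of objects whose intervals are pairwise disjoint and lie to the left of the interval of $a$. Start $a$ at the largest total length of such a family. Adding $a$ to this family shows that $a$ ends by $H$. It also shows that $a$ ends by the start of any object whose interval lies to its right. ∎

**Shelf packing:** We need a tight volume bound for small items and crude bounds for arbitrary items. Both follow from the Next Fit Decreasing Height argument of Coffman et al. [8]. The packings in the next two lemmas are found in polynomial time.

**Lemma 3** *A set of $k$-dimensional items with sides at most $\theta\le1$ and total volume at most $1-2(k-1)\theta$ can be packed into one unit bin.*

**Proof:** The case $k=1$ is clear. For $k\ge2$, sort the items by decreasing height. Split them greedily into consecutive groups whose bases have total volume at most $1-2(k-2)\theta$. By induction each group fits in one layer.

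Every group but the last has base volume more than $b=1-(2k-3)\theta$. So the height of the next layer is at most the volume of this group divided by $b$. The total height is at most $\theta+(b-\theta)/b\le1$. ∎

**Lemma 4** *Consider a set of $d$-dimensional items of total volume $V$.*

*(a) If all heights are at most $z$, it can be packed into a strip of height $8^d(V+z)$.*

*(b) It can be packed into at most $8^d(V+1)$ unit bins.*

*(c) Let $0<t\le1$ and $\beta=t/(3\cdot8^d)$. The set can be packed into at most $\beta^{-d}V$ unit bins together with $d$ slabs, where slab $i$ has side $t$ along axis $i$ and side 1 along the other axes.*

**Proof:** We prove (a) and (b) by induction on $d$. For $d=1$, (a) is trivial and (b) follows from Next Fit. For $d\ge2$, sort by decreasing height and form consecutive groups of base volume at most 2, all but the last having base volume more than 1. Each group fits in $3\cdot8^{d-1}$ layers. The largest height in a group is at most the volume of the preceding group. So the total height is $H\le3\cdot8^{d-1}(V+z)$, which gives (a).

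Now take $z=1$, cut the strip at the integers, and give the items meeting each cut a separate bin. This uses at most $2H+1\le8^d(V+1)$ bins and gives (b).

For (c), give each item whose sides all exceed $\beta$ its own bin. Assign each other item to an axis along which its side is at most $\beta$. Split the items of each axis into groups of volume at most $2\beta$, all but the last having volume more than $\beta$. By (a), every group fits in a slab. Put the last group of each axis in its slab, and give the other groups their own bins. Every bin holds volume more than $\beta^d$. ∎

## 3 From Sliced Packings to Containers

Fix $\delta\in(0,1)$. A *type* is a vector $\tau$ with entries in $\{0\}\cup(\delta,1]$. It is *long* along axis $i$ if $\tau_i>0$, and *short* otherwise. A *piece* of type $\tau$ is a box, labeled by $\tau$, whose side along each long axis $i$ equals $\tau_i$. Its sides along the short axes are called short sides, but they may have any positive length.

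A *sliced packing* $P$ is a finite family of disjoint pieces, and $V_\tau(P)$ is the total volume of its pieces of type $\tau$. The *loss* in passing from $P$ to $P'$ is $\sum_\tau(V_\tau(P)-V_\tau(P'))^+$. The loss of a sequence of changes is at most the sum of their losses.

The next lemma gives all short sides along one axis a common length. This length depends neither on the number of pieces nor on how close the sums of long sides come to 1.

**Lemma 5** *For every positive integer $K$ and all $\delta,\alpha\in(0,1)$ there is $\eta=\eta(K,\delta,\alpha)\in(0,\delta)$ with the following property. Let $P$ be a sliced packing of the unit bin whose types lie in a set $\mathcal T$ of size at most $K$, and let $i$ be an axis. With loss at most $3\alpha$, $P$ can be changed into a sliced packing $P'$ of the unit bin such that:*

*(a) the pieces that are long along axis $i$ are those of $P$, translated along that axis;*

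*(b) every other piece has side $\eta$ along axis $i$, and has the cross section of a piece of $P$ of the same type;*

*(c) along axis $i$, every piece starts at a sum of numbers from $\{\eta\}\cup\{\tau_i:\tau\in\mathcal T\}$, with repetitions allowed.*

**Proof:** In this proof, long and short refer to axis $i$. Put $\ell=\lceil1/\delta\rceil$. Let $\Sigma$ be the set of sums of at most $\ell$ numbers $\tau_i$ with $\tau\in\mathcal T$, allowing repetitions and the empty sum. Then $|\Sigma|\le(K+1)^\ell$. Define

$$
\gamma=\frac{\alpha}{(K+1)^\ell},\qquad
N=\left\lceil\max\left\{\frac{2(\ell+1)}{\alpha\gamma},\frac{K^2}{\alpha^2}\right\}\right\rceil,\qquad
\eta=\frac{1-\alpha}{N}.
$$

Call $t\in[0,1]$ *safe* if it lies in no interval $[\sigma,\sigma+\gamma]$ with $\sigma\in\Sigma$. The unsafe points have measure at most $\alpha$. For $j=1,\dots,N$, choose $t_j$ independently and uniformly from $[(j-1)/N,j/N)$.

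We now define objects for Lemma 2. Each long piece is an object with its own cross section and length, and its interval is its projection on axis $i$. For each short piece and each safe $t_j$ in its projection, we create an object with the type and cross section of that piece, the interval $\{t_j\}$, and length $\eta$.

Consider two objects with intersecting cross sections. If they come from different pieces, their intervals are disjoint because $P$ is a packing. If they come from the same piece, they have different sample points. So the first assumption of Lemma 2 holds.

For the second, take a family of objects with pairwise disjoint intervals. It has at most $\ell$ long pieces, of total length $\lambda\le1$, and some number $s$ of objects at distinct sample points. We must show that $\lambda+s\eta\le1$, and we may assume $s>0$.

Let $t$ be one of these sample points, and let $\sigma\in\Sigma$ be the total length of the long pieces of the family to its left. Then $0\le t-\sigma\le1-\lambda$. Since $t$ is safe,

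$$
1-\lambda>\gamma. \tag{1}
$$

The long pieces of the family leave at most $\ell+1$ gaps in $[0,1]$, of total length $1-\lambda$. A gap of length $x$ contains at most $Nx+2$ sample points. By (1) and the choice of $N$,

$$
s\le N(1-\lambda)+2(\ell+1)\le(1+\alpha)N(1-\lambda).
$$

Hence $s\eta\le(1-\alpha^2)(1-\lambda)$, as required. For every outcome of the sampling, Lemma 2 thus gives a sliced packing $P'$ of the unit bin that satisfies (a), (b) and (c).

It remains to bound the loss, to which only short types contribute. For such a type, let $g_\tau(t)$ be the $(d-1)$-dimensional volume that its pieces occupy in the hyperplane $x_i=t$ in $P$. We have $\sum_\tau g_\tau(t)\le1$ and $\int_0^1g_\tau=V_\tau(P)$. Moreover $V_\tau(P')=(1-\alpha)Z_\tau$, where

$$
Z_\tau=\frac1N\sum_{j:\ t_j\text{ safe}}g_\tau(t_j).
$$

The mean of $Z_\tau$ is the integral of $g_\tau$ over the safe points. So the numbers $V_\tau(P)-\mathbb EZ_\tau$ are nonnegative and sum to at most $\alpha$. By independence, $Z_\tau$ has variance at most $1/N$. Therefore some outcome has $\sum_\tau|Z_\tau-\mathbb EZ_\tau|\le K/\sqrt N\le\alpha$. Finally, $\sum_\tau\alpha Z_\tau\le\alpha$. For this outcome the loss is at most $3\alpha$. ∎

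By (a) and (b), applying the lemma to one axis preserves what was achieved along the others. After $d$ applications every short side equals $\eta$, and so there are at most $\eta^{-d}$ pieces. These can serve as containers for uncut items.

**Lemma 6** *Let $\mathcal C$ be a set of pieces of type $\tau$ whose short sides are at least $\theta$. Let $J$ be a set of pieces of type $\tau$ whose short sides are at most $\mu$. In polynomial time we can pack members of $J$ into the members of $\mathcal C$, leaving unpacked volume at most*

$$
(\mathrm{vol}(J)-\mathrm{vol}(\mathcal C))^++(2d\mu/\theta)\,\mathrm{vol}(\mathcal C).
$$

**Proof:** We may assume $2d\mu<\theta$. If $\tau$ has no short axis, put one member of $J$ in each member of $\mathcal C$ for as long as possible.

Otherwise let $\tau$ have $k\ge1$ short axes. For each member of $\mathcal C$ in turn, ignore the long axes and scale its short sides to 1. Take members of $J$ while their total scaled volume stays at most $1-2(k-1)\mu/\theta$, and pack them by Lemma 3. Unless $J$ runs out, this fills a fraction at least $1-(2k-1)\mu/\theta$ of the space. ∎

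## 4 The Algorithm for Narrow Instances

Lemma 5 needs a bounded number of types. We obtain them by linear grouping [10, 18] along chains, and this is where narrowness is used.

Let $\mu<\delta$, and suppose that no item has a side in $(\mu,\delta]$. Each item is then a piece whose type is its $\delta$-profile and whose short sides are at most $\mu$. The *mass* of a piece is the product of its short sides, or 1 if it has none. We say that a sliced packing $P$ *covers* an instance $J$ if it uses only the types of $J$ and $V_\tau(P)\ge V_\tau(J)$ for each of them.

**Lemma 7** *Let $I$ be $w$-narrow with no side in $(\mu,\delta]$. For $\alpha\in(0,1)$, put $q=\lceil1/(\alpha\delta^d)\rceil$ and $K=2q(d+1)w(\delta)$. In polynomial time we can discard items of volume at most $\alpha\,\mathrm{vol}(I)+K\mu$, and round up the long sides of the others, so that the resulting instance $J$ has the following properties.*

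*(a) It has at most $K$ types, each the profile of an item of $I$.*

*(b) The space occupied by the items in any packing of $I$ contains a sliced packing that covers $J$.*

**Proof:** By Dilworth's theorem the profiles can be split into $w(\delta)$ chains, which are found by bipartite matching. Along a chain, the sets of long axes are nested. So we can split the items into at most $(d+1)w(\delta)$ classes, each with totally ordered profiles and a common set of long axes.

Fix a class, of total mass $M$. List its items by decreasing profile and give them consecutive half-open subintervals of $[0,M)$, with lengths equal to their masses. Let $\tau(x)$ be the profile of the item at $x$. Put $G=M/q$ if the class has a short axis, and $G=\lfloor M/q\rfloor$ otherwise. If $G=0$, the class has fewer than $q$ items, and we keep them unchanged.

Suppose $G>0$. If the interval of an item lies inside $[kG,(k+1)G)$ for some integer $k\ge1$, round its profile up to $\tau(kG)$. Discard all other items. This leaves at most $2q$ types in the class, and (a) follows.

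The discarded items inside $[0,G)$ have volume at most $G\le M/q$. Every other discarded item straddles a multiple of $G$. This can happen only in a class with a short axis, where there are at most $q$ such items, each of volume at most $\mu$. The total mass of $I$ is at most $\mathrm{vol}(I)/\delta^d$. Summing over the classes gives the bound on the discarded volume.

For (b), cut the packed items of the class along a short axis, at the places that correspond to multiples of $G$. If there is no short axis, no cut is needed. For each $k\ge1$ with $kG<M$, the slices that correspond to $[(k-1)G,kG)$ have total mass $G$ and profiles at least $\tau(kG)$. Shrink their long sides to $\tau(kG)$. They then supply at least the mass, and hence the volume, of the rounded items inside $[kG,(k+1)G)$. Delete all slices that are not needed. ∎

**Final Algorithm:** The input is a $w$-narrow instance $I$ and a number of bins $m\ge1$. Let $\alpha\in(0,1)$ be a small rational constant. We define thresholds, starting from $\delta_0=1/2$. Given $\delta_j$, take $K$ from Lemma 7 with $\delta=\delta_j$, take $\eta=\eta(K,\delta_j,\alpha)$ from Lemma 5, and put $\delta_{j+1}=\alpha\eta/(2dK)$.

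1. As in [2], create a gap in the side lengths. Choose $j\in\{0,\dots,\lceil d/\alpha\rceil-1\}$ to minimize the volume of the items with a side in $(\delta_{j+1},\delta_j]$, and discard these items. Put $\delta=\delta_j$ and $\mu=\delta_{j+1}$, with the corresponding $K$ and $\eta$.
2. Apply Lemma 7 to the remaining items to obtain $J$. Note that $J$ does not depend on $m$.
3. A *container* is a piece, of one of the types of $J$, whose short sides all equal $\eta$. A *configuration* is a multiset of containers that fits in the unit bin. Choose $m$ configurations, with repetition, whose containers $\mathcal C$ minimize $\sum_\tau(V_\tau(J)-V_\tau(\mathcal C))^+$.
4. Fill the containers of each type by Lemma 6, with $\theta=\eta$.

**Analysis:** A configuration has at most $\eta^{-d}$ containers of at most $K$ types, so the number of candidates is constant. To test a candidate, try all ways of choosing a separating axis and an order for each pair of containers. Each choice gives a linear system in the positions. Step 3 can then examine all $(m+1)^{O(1)}$ multisets of $m$ configurations. So the running time is polynomial in the input size and $m$. The algorithm is deterministic, since sampling enters only its analysis.

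**Lemma 8** *If $\mathrm{vol}(I)\le m$ and some sliced packing of $m$ unit bins covers $J$, then the algorithm leaves unpacked volume at most $(3d+4)\alpha m$. Both conditions hold when $m\ge\mathrm{Opt}(I)$.*

**Proof:** Each item has a side in at most $d$ of the ranges, so Step 1 discards volume at most $\alpha m$. Step 2 discards at most $\alpha m+K\mu\le2\alpha m$. Apply Lemma 5 along every axis in each bin of the sliced packing. This produces $m$ configurations for which the objective of Step 3 is at most $3d\alpha m$. As $2d\mu/\eta\le\alpha$, Step 4 leaves volume at most $3d\alpha m+\alpha m$. The last claim follows from Lemma 7(b). ∎

**Theorem 9** *Fix $d$, $w$ and $\epsilon>0$. Every $w$-narrow instance $I$ can be packed in polynomial time into at most $(1+\epsilon)\mathrm{Opt}(I)+d$ unit bins. In particular, this holds if every item has at most one non-harmonic side.*

**Proof:** Run the algorithm for $m=1,\dots,n$, and pack what is left by Lemma 4(c) with $t=1$. Return the best result. For $m=\mathrm{Opt}(I)$, the number of bins is at most $m+\beta^{-d}(3d+4)\alpha m+d$. Since $\beta$ depends only on $d$, a small enough $\alpha$ gives the bound. ∎

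Lemma 8 has no additive error, so it is useful even for $m=1$. We can therefore treat a whole strip as a single bin.

**Theorem 10** *Fix $d\ge2$, $w$ and $\epsilon>0$. If the bases of the items of $I$ form a $w$-narrow instance, then a strip packing of height at most $(1+\epsilon)\mathrm{Opt}_\infty(I)+(d-1)h_{\max}$ can be found in polynomial time.*

**Proof:** Scale the heights so that $h_{\max}=1$. Then $1\le\mathrm{Opt}_\infty(I)\le n$. By trying powers of $1+\epsilon$, we may assume that we know $H$ with $\mathrm{Opt}_\infty(I)\le H\le(1+\epsilon)\mathrm{Opt}_\infty(I)$.

Divide the heights by $H$ and discretize axis $d$. The new instance is $(uw)$-narrow and fits in one unit bin. Run the algorithm with $m=1$ and undo the scaling and rounding. We obtain a packing of height $(1+\epsilon)H$ that omits original items of volume $V\le2(3d+4)\alpha H$.

Let $z=\epsilon/8^d$. By Lemma 4(a), the omitted items of height at most $z$ need additional height at most $8^dV+\epsilon$. The bases of the other omitted items have total volume at most $V/z$. Lemma 4(c), in dimension $d-1$ with $t=1$, packs them into $O(V/z)+d-1$ layers of height 1. For $\alpha$ small enough in terms of $d$ and $\epsilon$, the total height is $(1+O(\epsilon))H+d-1$. ∎

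## 5 Bin Packing and Strip Packing of Arbitrary Items

For $1\le r\le d$, let $B_r$ be the bin with side 1 along axes $1,\dots,r$ and side $1+\epsilon$ along the other axes. We continue to compare with the optimum for unit bins.

**Theorem 11** *Fix $d$ and $\epsilon>0$. Every instance $I$ can be packed in polynomial time into at most $(1+\epsilon)\mathrm{Opt}(I)+1$ copies of $B_1$.*

**Proof:** Discretize axes $2,\dots,d$. The new instance is $u^{d-1}$-narrow, and its optimum is no larger. Run the algorithm of Section 4 for every $m\le n$, and stretch its bins to $B_1$. For $m=\mathrm{Opt}(I)$, the omitted original items have volume at most $2^d(3d+4)\alpha m$.

Pack these by Lemma 4(c) with $t=\epsilon$. For small enough $\alpha$, this takes at most $\epsilon m$ bins and $d$ slabs. All the slabs fit in one copy of $B_1$. Slab 1 goes inside the unit cube, and slab $i\ge2$ is attached to the outside of its face $x_i=1$. ∎

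For $r>1$ we use two ideas of [4]: a packing decomposes into its cross sections, and harmonic lengths tile a unit interval exactly. Let $\tilde I$ be obtained from $I$ by applying $h$ along axes $2,\dots,r$ and discretizing axes $r+1,\dots,d$. This instance is narrow, for a function that depends only on $d$ and $\epsilon$. Let $J$ be the result of Steps 1 and 2 on $\tilde I$, and let $K$ be the constant that bounds its number of types.

**Lemma 12** *For $m=\lceil T_\infty^{r-1}\mathrm{Opt}(I)\rceil+K$, we have $\mathrm{vol}(\tilde I)\le m$, and some sliced packing of $m$ unit bins covers $J$.*

**Proof:** Start from an optimal packing of $I$, and apply Lemmas 1 and 2 along axes $2,\dots,r$ in turn. This packs $\tilde I$ into $\mathrm{Opt}(I)$ boxes that have side $T_\infty$ along these axes and side 1 along the others. The volume bound follows. By Lemma 7(b), these boxes contain a sliced packing $P$ that covers $J$.

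Fix one box and a value $z\in(0,T_\infty)^{r-1}$ of the coordinates $2,\dots,r$. The pieces whose projection contains $z$ have disjoint projections on the remaining axes. Replace each of them by a box with the same projection on the remaining axes and the full range $(0,1)$ along axes $2,\dots,r$.

By Lemma 7(a), every nonzero entry of a type along these axes has the form $1/k$ with $k$ an integer. Along each such axis, cut the new box into $k$ equal parts. The result is a sliced packing of a unit bin.

Only finitely many sliced packings $P_1,P_2,\dots$ arise in this way. Let $x_j$ be the measure of the values of $z$ that give $P_j$, summed over the boxes. Then

$$
\sum_jx_j=T_\infty^{r-1}\mathrm{Opt}(I),\qquad
\sum_jx_jV_\tau(P_j)=V_\tau(P)\ge V_\tau(J)\quad\text{for every }\tau .
$$

Now minimize $\sum_jx_j$ subject to $x\ge0$ and the at most $K$ constraints $\sum_jx_jV_\tau(P_j)\ge V_\tau(J)$. A basic optimal solution has at most $K$ nonzero variables. Rounding them up proves the lemma. ∎

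**Theorem 13** *Fix $d$, $r\in\{1,\dots,d\}$ and $\epsilon>0$. Every instance $I$ can be packed in polynomial time into $(T_\infty^{r-1}+\epsilon)\mathrm{Opt}(I)+O(1)$ copies of $B_r$. If $r\le d-1$, it can also be packed in polynomial time into a strip with the base of $B_r$ and height $(T_\infty^{r-1}+\epsilon)\mathrm{Opt}_\infty(I)+O(1)$. The additive terms depend only on $d$ and $\epsilon$.*

**Proof:** For bins, the case $r=1$ is Theorem 11. For $r>1$, proceed as in Theorem 9 on $\tilde I$, trying all $m\le\lceil T_\infty^{r-1}n\rceil+K$. By Lemmas 8 and 12, the value of $m$ in Lemma 12 gives at most $(1+\epsilon)m+d$ bins. Stretch these bins to $B_r$.

For strips, let $c=1/\epsilon$. In an optimal strip packing, the items whose bottoms lie in $[jc,(j+1)c)$ fit in height $c+1$. So after dividing all heights by $c+1$, the instance fits in at most $\mathrm{Opt}_\infty(I)/c+1$ unit bins. Apply the first part, undo the scaling, and stack the bins, each of height $(1+\epsilon)(c+1)$. ∎

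For $r=d-1$ the base is not enlarged, so this gives asymptotic ratio $T_\infty^{d-2}+\epsilon$ for ordinary strip packing.

## 6 The Knapsack Problem

Items of small volume may carry most of the profit, so we can no longer discard them. An item that is thin along an enlarged axis can be moved into the added space. An item that is thin only along the exact axis cannot, and we must preserve its room exactly. We do this by sampling along the enlarged axes only. That leaves a bounded number of pieces that are long along the exact axis. The slices between their ends can then be sorted, as in the scheduling scheme of Amoura et al. [1] and in [16].

Let $d\ge2$, and let $I^*$ be an optimal set for the unit bin, with profit $p^*$. Discretize axes $2,\dots,d$. For each $i\ge2$, attach a slab of thickness $\epsilon$ to the face $x_i=1$ of the unit bin. Put $\beta=\epsilon/(3\cdot8^d)$ and $\alpha=\beta/(3d)$.

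We use thresholds $\delta_0=\beta$ and $\delta_{j+1}=\mu(\delta_j)$, where the function $\mu$ is specified in (2) below. For one of the first $d/\epsilon$ ranges $(\mu,\delta]=(\delta_{j+1},\delta_j]$, the items of $I^*$ with a side in the range have profit at most $\epsilon p^*$. We guess this range and delete all items with a side in it, both from the input and from $I^*$.

An item is *big* if it has no short side, a *plate* if side 1 is its only short side, and *slim* otherwise. By Lemma 4(a), slim items of total volume at most $2\beta$ fit in the slabs. An item *fits* a type if it has the same short axes and its long sides are at most those of the type.

**Lemma 14** *There are an integer $C$ and a number $\eta\in(0,\delta)$, depending only on $d$, $\epsilon$ and $\delta$, such that the following holds when $\mu\le\alpha/C$. For every $k\ge1$, the unit bin has a sliced packing with at most $Ck$ pieces and at most $C$ types, all profiles of input items, in which:*

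*(a) every short side along axes $2,\dots,d$ equals $\eta$;*

*(b) the big items of $I^*$ and its $k$ most profitable plates (all of them, if there are fewer) are pieces, the other pieces being called containers;*

*(c) apart from fractions of slim items of total volume at most $\beta$, the other items of $I^*$ can be fractionally assigned to types that they fit, so that no type receives more mass than its containers have.*

**Proof:** Start from a packing of $I^*$, and apply Lemma 7 to its slim items. We will have $C\ge K$, so the discarded volume is at most $2\alpha$. Regard the big items and plates as pieces. They contribute at most $\delta^{-d}+u(\delta)^{d-1}$ further types.

Apply Lemma 5 along axes $2,\dots,d$, with this larger bound on the number of types. This defines $\eta$ and gives (a). Big items and plates are only translated. The slim volume discarded or lost is at most $2\alpha+3(d-1)\alpha\le\beta$.

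Consider cross sections with respect to axis 1, labeled by their types. By Lemma 5(c), they belong to a set whose size $R$ is bounded in terms of $d$, $\epsilon$ and $\delta$. Call a piece *fixed* if it is long along axis 1 or is one of the $k$ chosen plates. There are at most $\eta^{-d}+k$ fixed pieces, so their ends cut axis 1 into at most $2(\eta^{-d}+k)+1$ intervals.

Within one interval, cut at the ends of all the other pieces. In each resulting layer, the set of labeled cross sections is constant. Every fixed piece that meets the interval spans it, so the layers can be permuted freely. Make layers with equal sets adjacent and merge them. This leaves at most $R2^R$ pieces that are not fixed in each interval, and it preserves the volume of every type. The lemma follows for a suitable $C$. ∎

Rounding will lose a bounded number of plates, so we arrange for these to be cheap. Rank the plates of $I^*$ by decreasing profit, and put $k_j=(3C+1)^j$. For some $j\in\{0,\dots,1/\epsilon-1\}$, the plates with ranks in $(k_j,k_{j+1}]$ have total profit at most $\epsilon p^*$. Put $k=k_j$. Let $\pi$ be the profit of the plate of rank $k_{j+1}$, or 0 if there is none. Then $3Ck\pi\le\epsilon p^*$.

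The number of pieces is at most $Q=C(3C+1)^{1/\epsilon}$, which does not depend on $\mu$. We may therefore choose $\mu=\mu(\delta)$ so that

$$
\mu\le\alpha/C,\qquad \sqrt\mu\le\eta,\qquad (C+1)\mu+(Q+2d)\sqrt\mu\le\beta. \tag{2}
$$

**Final Algorithm:** Guess $k$, $\pi$, the items in Lemma 14(b), and the number and types of the containers. For every pair of pieces, guess a separating axis and their order along it. There are polynomially many guesses.

For each guess, solve the following linear program. Its geometric variables are the positions of all pieces, and the first sides of the containers that are short along axis 1. These sides must be nonnegative, and the pieces must lie in the unit bin and obey the guessed separations. The total mass $M_\tau$ of the containers of type $\tau$ is linear in these variables, since each container has at most one unknown side.

The *available* items are the slim items and the plates of profit at most $\pi$ that were not guessed. An available item $a$ has a variable $y_{a,\tau}\ge0$ for each container type $\tau$ that it fits. It also has a variable $y_{a,*}\ge0$ for the slabs, which is fixed to 0 for plates. Maximize the assigned profit subject to

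$$
y_{a,*}+\sum_\tau y_{a,\tau}\le1,\qquad
\sum_a\mathrm{mass}(a)\,y_{a,\tau}\le M_\tau,\qquad
\sum_a\mathrm{vol}(a)\,y_{a,*}\le\beta .
$$

Fix the geometric variables at their optimal values, and take a basic optimal solution in $y$. There are at most $C+1$ constraints besides those for single items, so all but at most $C+1$ items have integral variables. Drop the fractional plates and send the fractional slim items to the slabs.

Stack the plates assigned to each type in its containers. Whenever a plate overflows a container, drop it and move to the next container. Since the assigned mass is at most $M_\tau$, every assigned plate is packed or dropped.

For slim types, ignore the containers whose first side is below $\sqrt\mu$. Round the assigned items up to their types, and fill the other containers by Lemma 6 with $\theta=\sqrt\mu$. Send the items left over to the slabs, along with those that have $y_{a,*}=1$. Return the best packing over all guesses.

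**Analysis:** By (2), the slabs receive volume at most $\beta+(C+1)\mu+Q\sqrt\mu+2d\sqrt\mu\le2\beta$. So the packing is feasible for every guess whose program has a solution.

For the correct guess, Lemma 14(c) shows that the guessed items and the linear program together have profit at least $(1-2\epsilon)p^*$. The two losses come from the deleted range of sides and from the plates with ranks in $(k_j,k_{j+1}]$. Rounding drops at most $C+1+Ck\le3Ck$ plates, of total profit at most $3Ck\pi\le\epsilon p^*$. Undoing the discretization gives a box with side 1 along axis 1 and side $(1+\epsilon)^2$ along the others. Replacing $\epsilon$ by $\epsilon/3$, we obtain the following.

**Theorem 15** *Fix $d\ge2$ and $\epsilon>0$. In polynomial time we can pack into $B_1$ a set of items whose profit is at least $1-\epsilon$ times the optimum profit for the unit bin.*

**Theorem 16** *Fix $d$, $r\in\{1,\dots,d\}$ and $\epsilon>0$. In polynomial time we can pack into $B_r$ a set of items whose profit is at least $1/(2^{r-1}+\epsilon)$ times the optimum profit for the unit bin.*

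**Proof:** We obtain profit $(1-\epsilon)^r2^{1-r}p^*$ by induction on $r$, for all $d\ge r$. The case $r=1$ is Theorem 15, or the classical knapsack scheme [12] if $d=1$.

Let $r\ge2$ and consider an optimal packing. For some $z\in\{\epsilon,2\epsilon,\dots,1\}$, the items that end in $(z-\epsilon,z]$ along axis $r$ have profit at most $\epsilon p^*$. Delete them and split the rest into two sets.

The items that meet the hyperplane $x_r=z$ have disjoint projections on the other axes. They form a solution of the $(d-1)$-dimensional instance obtained by ignoring axis $r$. Conversely, every solution of that instance lifts to $d$ dimensions.

The other items avoid the region $z-\epsilon<x_r<z$, so they fit in length $1-\epsilon$ along axis $r$. They form a solution of the instance with this shorter bin, which we may enlarge along axis $r$ by a factor $1+\epsilon$.

Both instances have $r-1$ exact axes, and one of them has optimum at least $(1-\epsilon)p^*/2$. Solve both by induction and return the better solution. ∎

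## 7 Concluding Remarks

In every fixed dimension $d\ge2$, assuming P≠NP, the boundary for approximation schemes in bin packing lies between one and two unrestricted dimensions. This is so whether the other dimensions are harmonic or enlarged. Narrowness is a common sufficient condition, and we do not claim that it is necessary. The constants in our running times grow as a tower in $1/\epsilon$, because Lemma 5 is iterated to define the thresholds.

Our results do not improve the known ratios for unrestricted 3D strip packing or 2D bin packing. They do show that, with two exact dimensions, the ratio $T_\infty$ survives any fixed number of additional enlarged dimensions. We do not know whether the ratios of [3] and [15] survive as well.

## References

[1] A. K. Amoura, E. Bampis, C. Kenyon and Y. Manoussakis. Scheduling independent multiprocessor tasks. *Algorithmica* 32, 2002.

[2] N. Bansal, J. R. Correa, C. Kenyon and M. Sviridenko. Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Mathematics of Operations Research* 31, 2006.

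[3] N. Bansal and A. Khan. Improved approximation algorithm for two-dimensional bin packing. *SODA*, 2014.

[4] N. Bansal and M. Sviridenko. Harmonic algorithm for 3-dimensional strip packing problem. See also the joint version with X. Han, K. Iwama and G. Zhang, *SIAM Journal on Computing* 42, 2013.

[5] N. Bansal and M. Sviridenko. Two-dimensional bin packing with one-dimensional resource augmentation. *Discrete Optimization* 4, 2007.

[6] A. Caprara. Packing d-dimensional bins in d stages. *Mathematics of Operations Research* 33, 2008.

[7] V. G. Chagas, E. Dell'Arriva and F. K. Miyazawa. A framework for efficient approximation schemes on geometric packing problems of d-dimensional fat objects. arXiv:2405.00246, 2024.

[8] E. G. Coffman, M. R. Garey, D. S. Johnson and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing* 9, 1980.

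[9] S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research* 60, 2004.

[10] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica* 1, 1981.

[11] X. Han, K. Iwama and G. Zhang. New upper bounds on the approximability of 3D strip packing. arXiv:cs/0607100, 2006.

[12] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 1975.

[13] K. Jansen, D. Kar, A. Khan, K. V. N. Sreenivas and M. Tutas. Improved approximation algorithms for three-dimensional knapsack. arXiv:2503.19365, 2025.

[14] K. Jansen, A. Khan, M. Lira and K. V. N. Sreenivas. A PTAS for packing hypercubes into a knapsack. arXiv:2202.11902, 2022.

[15] K. Jansen and L. Prädel. A new asymptotic approximation algorithm for 3-dimensional strip packing. *SOFSEM*, 2014.

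[16] K. Jansen and R. Solis-Oba. Rectangle packing with one-dimensional resource augmentation. *Discrete Optimization* 6, 2009.

[17] D. Kar, A. Khan and M. Rau. Improved approximation algorithms for three-dimensional bin packing. arXiv:2503.08863, 2025.

[18] C. Kenyon and E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research* 25, 2000.

[19] A. Khan and E. Sharma. Tight approximation algorithms for geometric bin packing with skewed items. *APPROX*, 2021.

[20] C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *Journal of the ACM* 32, 1985.

[21] E. Sharma. Harmonic algorithms for packing d-dimensional cuboids into bins. arXiv:2011.10963, 2020.
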